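# The Noise Threshold of Block Orthogonal Matching Pursuit for a Given Matrix, and the Limits of Computing It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block orthogonal matching pursuit (BOMP) recovers the support of a block $K$-sparse signal under $\ell_2$-bounded noise if the block restricted isometry constant satisfies $\delta^B_{K+1}<1/\sqrt{K+1}$ and the nonzero blocks are large enough. We ask how large they must be for a given matrix and support. Under this isometry bound, the threshold is $\max\{2,1/(1-\rho)\}$ times the noise level, up to a factor $1+O(K^{-1/6})$, where $\rho$ is a mixed operator norm.

We then determine how well this threshold can be bounded in polynomial time. Suppose that $\delta^B_{K+1}\le\theta/\sqrt{K+1}$ with fixed $\theta\in(1/2,1)$, that $K$ is large, and that the block length is unrestricted. A semidefinite program comes arbitrarily close to an explicit approximation ratio $R(\theta)$, and no smaller ratio is possible unless P = NP. If the isometry bound is relaxed to $K^{-1/2+\sigma}$ for any $\sigma>0$, the threshold is NP-hard to approximate within some power of $K$ for every fixed block length, including ordinary OMP.

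## I. Introduction

In compressed sensing with block structure, one observes

$$y=Ax+e,\qquad \|e\|\le\varepsilon. \tag{1}$$

Here $A=[A[1]\ \cdots\ A[M]]\in\mathbb R^{m\times Md}$, and $x$ consists of blocks $x[\ell]\in\mathbb R^d$ with $\ell\in\Omega=\{1,\dots,M\}$. The support of $x$ is $T=\{\ell:x[\ell]\ne0\}$, and $1\le K=|T|<M$.

We write $A[S]$ for the blocks indexed by $S$, $\mathcal P_S$ for the orthogonal projection onto their range, and $\mathcal P_S^\perp=I-\mathcal P_S$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 1** ([3]). The constant $\delta^B_k$ of the block restricted isometry property (RIP) is the maximum of $\|A[S]'A[S]-I\|$ over $|S|\le k$.

Throughout, $\delta=\delta^B_{K+1}$. We study the following algorithm.

> **Algorithm 1 (BOMP [2]).** Start with $\Lambda=\emptyset$ and $r=y$. While $\|r\|>\varepsilon$, add to $\Lambda$ an index maximizing $\|A[\ell]'r\|$, and set $r=\mathcal P_\Lambda^\perp y$. Output $\Lambda$.

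We say that BOMP *can fail* if, for some way of breaking ties, it does not output $T$ in $K$ iterations.

**Definition 2.** The *noise threshold* $\mu(A,T)$ is the supremum of $\min_{i\in T}\|x[i]\|$ over all $x$ with support $T$ and all $\|e\|\le1$ for which BOMP with $\varepsilon=1$ can fail.

By scaling, $\min_{i\in T}\|x[i]\|>\mu(A,T)\varepsilon$ is the weakest magnitude condition that guarantees recovery of $T$. From now on $\varepsilon=1$.

For $\delta<1/\sqrt{K+1}$, Wen et al. [4] proved $\mu(A,T)\le2/(1-\sqrt{K+1}\,\delta)$. Li and Wen [1], building on [5], improved this to

$$\mu(A,T)\le\frac1{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta}}{1-\sqrt{K+1}\,\delta}. \tag{2}$$

They also constructed a matrix with $K+1$ blocks whose threshold diverges as $\delta\to1/\sqrt{K+1}$. So a bound in terms of $K$ and $\delta$ alone must have a pole.

That example leaves open how much (2) can be improved by inspecting the matrix. We first find the threshold of every matrix to which (2) applies, asymptotically in $K$. We then show, assuming P ≠ NP, that for long blocks no efficiently computable condition avoids the pole, even on matrices whose true threshold is below 5. Our hard instances have the triangular form of the example in [1], with its stack of identity matrices replaced by a general matrix.

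The closest matrix-dependent results are as follows.

- For $d=1$, Tropp's exact recovery condition [6] governs noiseless recovery, and Cai and Wang [7] derived a sufficient magnitude condition from it.
- Sufficient conditions for blocks appear in [2], [8], [9].
- Bach [10] considered the same mixed norm for the group Lasso and proposed its semidefinite relaxation. The analysis of this relaxation is the argument behind the $\pi/2$ theorem [11].

Our reductions start from the hardness theorems of [12] and [13]. Computing RIP constants is known to be hard [14] because of the search over supports. That difficulty is absent here: the support is given, and in our hard instances $\delta$ is simply $\|A'A-I\|$.

Section II states the results and proves the lower bounds on computation. Section III proves the threshold formula, and Section IV concludes. Two auxiliary proofs follow.

## II. Main Results

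For a block vector $c$, let $\|c\|_{2,1}$ and $\|c\|_{2,\infty}$ be the sum and the maximum of its block norms. For a matrix $W$ with row blocks $W[i]$, put

$$\varrho(W)=\max_{\|h\|=1}\|Wh\|_{2,1}=\max_{\|c\|_{2,\infty}\le1}\|W'c\|.$$

When $\delta<1$, define

$$H=(A[T]'A[T])^{-1},\qquad W_j=HA[T]'A[j],\qquad \rho=\max_{j\notin T}\varrho(W_j).$$

We show in Section III-A that

$$\|W_j\|\le\kappa:=\frac{\delta}{\sqrt{1-\delta^2}}. \tag{3}$$

Consequently, if $\delta\le\theta/\sqrt{K+1}$ with $\theta<1$, then $\rho\le\sqrt K\kappa\le\theta$. For $0\le t<1$, set

$$\Phi(t)=\max\Big\{2,\frac1{1-t}\Big\}.$$

**Theorem 1.** *Suppose that $\delta<1/2$.*

*(a) If $\rho<1$, then*
$$\mu(A,T)\le\frac{1+\delta}{1-\delta}\,\Phi(\rho).$$

*(b) If $\delta<1/\sqrt{K+1}$, then $\rho<1$ and*
$$\mu(A,T)\ge(1-8K^{-1/6})\,\Phi(\rho).$$

The proof is in Section III.

**Remark 1.** Fix $\theta=\sqrt{K+1}\,\delta<1$ and let $K\to\infty$. The bound (2) tends to $1+1/(1-\theta)$, whereas the true threshold is $\Phi(\rho)+o(1)$ with $\rho\le\theta$. The error term is uniform in $A$, $M$ and $d$. Part (b) is informative only for large $K$, and we have not optimized its constant.

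For $d=1$, the number $\rho=\max_j\|W_j\|_1$ is easy to compute. For general $d$, we use the semidefinite program

$$\bar\varrho(W)^2=\min\Big\{\sum_i\lambda_i:\ \operatorname{diag}(\lambda_1I,\dots,\lambda_KI)\succeq WW'\Big\},$$

where $W$ has $K$ row blocks. Let $\alpha=\sqrt{2/\pi}$. The next proposition is standard (cf. [10], [11]), and we prove it in Section V for completeness.

**Proposition 1.** *For every $W$,*

$$\alpha\,\bar\varrho(W)\le\varrho(W)\le\bar\varrho(W)\le\min\Big\{\sqrt K\|W\|,\ \sum_i\|W[i]\|\Big\}.$$

The first term in the minimum gives the RIP bound on $\rho$. The second is the quantity used in [2]. The relaxation is at least as good as both.

A *certificate* on a class of instances is a polynomial-time algorithm that, given a rational matrix $A$, its block structure and $T$, outputs a number $\hat\mu\ge\mu(A,T)$. It has *ratio* $R$ if $\hat\mu\le R\,\mu(A,T)$ throughout the class. Define

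$$R(\theta)=\frac{\Phi(\theta)}{\Phi(\alpha\theta)}.$$

**Theorem 2.** *Fix a rational $\theta\in(1/2,1)$ and a sufficiently small $\eta>0$. Consider the instances with $\delta\le\theta/\sqrt{K+1}$ and $K\ge K_0$.*

*(a) For large enough $K_0$, there is a certificate with ratio $R(\theta)+\eta$. If also $d\le C\log K$ for a fixed $C$, there is one with ratio $1+\eta$.*

*(b) Fix any $K_0$ and $\sigma>0$. Unless P = NP, no polynomial-time algorithm distinguishes*

$$\mu(A,T)\ge\Phi(\theta)-\eta\qquad\text{from}\qquad\mu(A,T)\le\Phi(\alpha\theta)+\eta, \tag{4}$$

*even when $M=K+1$ and $d\le K^\sigma$. In particular, no certificate has a ratio below $R(\theta)$. Part (b) also holds with $\max_{|T|=K}\mu(A,T)$ in place of $\mu(A,T)$.*

*Proof.* (a) Put $\bar\rho=\max_j\bar\varrho(W_j)$. By Proposition 1 and (3),

$$\alpha\bar\rho\le\rho\le\bar\rho\le\theta.$$

Compute $\hat\rho\in[\bar\rho,\bar\rho+1/K]$ in polynomial time. With $\delta_0=1/\lfloor\sqrt K\rfloor$, output

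$$\hat\mu=\frac{1+\delta_0}{1-\delta_0}\,\Phi(\min\{\hat\rho,\theta\}).$$

By Theorem 1, $\hat\mu\ge\mu(A,T)$, and the ratio is at most $(1+o(1))\Phi(\bar\rho)/\Phi(\alpha\bar\rho)$. As $t$ increases, $\Phi(t)/\Phi(\alpha t)$ equals successively

$$1,\qquad \frac1{2(1-t)},\qquad \frac{1-\alpha t}{1-t}.$$

It is therefore nondecreasing, and the ratio is at most $R(\theta)+o(1)$.

If $d\le C\log K$, maximize $\|W_jh\|_{2,1}$ over a $\zeta$-net of the unit sphere with $(O(1/\zeta))^d$ points. For fixed $\zeta$, this takes polynomial time and finds $\rho$ within a factor $1-\zeta$. Since $\Phi$ is Lipschitz on $[0,\theta]$, a small $\zeta$ gives ratio $1+\eta$.

(b) For a matrix $B$ whose row blocks are single rows, $\varrho(B)=\max_{\|h\|=1}\|Bh\|_1$. We use the theorem of Briët, Regev and Saket [12]: *for every constant $\alpha'>\alpha$, unless P = NP, no polynomial-time algorithm computes from $B$ a number in $[\alpha'\varrho(B),\varrho(B)]$.*

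Suppose that an algorithm distinguishes the two cases in (4), which we call *high* and *low*. Fix a small rational $\xi>0$ such that

$$\Phi((1-\xi)^2\theta)>\Phi(\theta)-\eta,\qquad \Phi((\alpha+\xi)\theta)<\Phi(\alpha\theta)+\eta. \tag{5}$$

Let $B\in\mathbb Q^{n\times d}$ be nonzero, with rows $b_i'$. Solve its semidefinite program approximately and rescale $B$ by a rational factor. This gives rationals $\lambda_i>0$ with

$$\operatorname{diag}(\lambda_i)\succeq BB',\qquad \sum_i\lambda_i\le1,\qquad \bar\varrho(B)\ge1-\xi/2.$$

Hence $\sum_ib_ib_i'/\lambda_i\preceq I$, and Proposition 1 gives

$$\alpha(1-\xi/2)\le\varrho(B)\le1. \tag{6}$$

We now split the rows so that the spectral norm becomes small. Take an integer $N$, and replace $b_i$ by $n_i=16\lceil N\lambda_i\rceil$ copies of $b_i/n_i$. Add zero rows until there are $K=16(N+n)$ rows $\tilde b_i'$. The resulting matrix $\tilde B$ satisfies

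$$\varrho(\tilde B)=\varrho(B),\qquad \tilde B'\tilde B=\sum_i\frac{b_ib_i'}{n_i}\preceq\frac I{16N},\qquad \|\tilde b_i\|\le\frac1{16\sqrt N}.$$

The last bound uses $\|b_i\|^2\le\lambda_i$ and $\lceil z\rceil\ge\sqrt z$.

Let $\iota$ be the first coordinate vector of $\mathbb R^d$. Define

$$W[i]=(1-\xi)\theta\,\iota\tilde b_i',\qquad A=\begin{pmatrix}I_{Kd}&W\\0&I_d\end{pmatrix},\qquad T=\{1,\dots,K\}.$$

Then $W_{K+1}=W$, so $\rho=(1-\xi)\theta\,\varrho(B)$. Moreover,

$$\delta\le\|W\|+\|W\|^2,\qquad \|W\|\le\frac{(1-\xi)\theta}{4\sqrt N}.$$

Choose $N$ to be a sufficiently large polynomial in $n+d$. Then $\delta\le\theta/\sqrt{K+1}$, $d\le K^\sigma$, and $K$ exceeds any prescribed constant.

By Theorem 1 and (5), the instance is high if $\varrho(B)\ge1-\xi$, and low if $\varrho(B)\le\alpha+\xi$. Together with (6), the algorithm's answer therefore places $\varrho(B)$ in a known one of the intervals

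$$(\alpha+\xi,\,1]\qquad\text{and}\qquad[\alpha(1-\xi/2),\,1-\xi).$$

In each interval, the ratio of the left endpoint to the right endpoint is at least $\alpha(1+\xi/2)$. By [12], P = NP. A certificate with ratio below $R(\theta)$ would distinguish the cases in (4) for small $\eta$, so it is excluded as well.

Finally, consider another support $T^*=\Omega\setminus\{i\}$ with $i\le K$. The only possibly nonzero block of $A[T^*]'A[i]$ is $W[i]'$. For large $N$, the value of $\rho$ for $T^*$ is thus at most

$$\frac{\sqrt K\,\|W[i]\|}{1-\delta}\le\frac{\sqrt K}{16\sqrt N(1-\delta)}\le\frac12.$$

Theorem 1(a) gives $\mu(A,T^*)\le2+\eta\le\Phi(\alpha\theta)+\eta$. So maximizing over supports preserves both the high and the low case. ∎

**Remark 2.** For every $\theta<1$, we have $\Phi(\alpha\theta)<1/(1-\alpha)<4.95$. Thus, unless P = NP, every certificate outputs at least $1/(1-\theta)-\eta$ on infinitely many matrices whose true threshold is below 5. On these matrices, it improves (2) by at most $1+\eta+o(1)$. The optimal ratio is unbounded as $\theta\to1$. For example, $R(0.9)\approx2.82$ and $R(0.99)\approx21.0$.

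We next ask whether the RIP hypothesis can be relaxed when the blocks are short. The following lemma, proved in Section VI, is our means of making BOMP fail.

**Lemma 1.** *Suppose that $\delta<1/2$.*

*(a) $\mu(A,T)\ge2/\sqrt{1+\delta}$.*

*(b) Let $\emptyset\ne U\subseteq T$ and $j\notin T$. Let $c\in\mathbb R^{Kd}$ vanish outside the blocks in $U$, with $\|c\|_{2,\infty}\le1$ and $\|W_j'c\|<1$. Then*

$$\mu(A,T)\ge\frac{\sqrt{1-\delta}\,\min_{i\in U}\|(Hc)[i]\|}{1-\|W_j'c\|}.$$

**Theorem 3.** *Fix a block length $d\ge1$.*

*(a) Let $\theta>1$ and $0<\beta<\min\{1,\sqrt{\theta^2-1}\}$. For all large $K$, there is an instance with $\delta\le\theta/\sqrt{K+1}$, $\rho<1$ and*
$$\mu(A,T)\le(1-\beta+o(1))\,\Phi(\rho).$$

*(b) For every $\sigma>0$, there is $\tau>0$ with the following property. Unless P = NP, no certificate has ratio $K^\tau$ on the instances with $M=K+1$, $\rho<1$ and $\delta\le K^{-1/2+\sigma}$.*

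*Proof.* Both parts use one construction. Partition $T=\{1,\dots,K\}$ into a set $\mathcal E$ of size $q$ and sets $S_0,\dots,S_n$ of size $N$, where $1\le q\le N$ and $N$ is large.

Let $F$ be a $K\times K$ matrix whose nonzero entries have their row in $\mathcal E$ and their column outside $\mathcal E$. Thus $F^2=0$. Let $w_i=(1-N^{-3})/(q+N)$ on $\mathcal E\cup S_0$, and $w_i=0$ elsewhere. Set

$$A_0=\begin{pmatrix}I-F&(I-F)w\\0&1\end{pmatrix},\qquad A=A_0\otimes I_d.$$

Since $(I-F)^{-1}=I+F$, we have

$$H=(I+F+F'+FF')\otimes I_d,\qquad W_{K+1}=w\otimes I_d,\qquad \rho=1-N^{-3},\qquad \Phi(\rho)=N^3.$$

In both applications, $\delta<1/2$ and every row of $H$ has absolute sum at most 5.

*Claim.* Suppose that BOMP can fail on a signal with $\mu_0=\min_{i\in T}\|x[i]\|>22N$. Then there are $c$ and $v$, with $\|c\|_{2,\infty}\le N^3$ and $\|v\|\le N^3$, such that

$$\|c[i]-v\|\le3N^2\quad(i\in\mathcal E\cup S_0),\qquad \|(Hc)[a]\|\ge\mu_0-2\quad(a\in\mathcal E). \tag{7}$$

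To prove the claim, note that by (12) below BOMP does not stop early. So it makes a wrong selection. At the first one, let $U$ be the unselected part of $T$, and put $c=A[T]'r$ and $t=\|c\|_{2,\infty}$. The vector $c$ vanishes outside $U$.

Here $\|\mathcal P_T^\perp A[K+1]\|=1$, so (11) below gives $\|W_{K+1}'c\|\ge t-1$. Hence $t\le N^3$.

The vector $Hc=HA[T]'r$ agrees on $U$ with $x[T]+HA[T]'e$, and $\|HA[T]'e\|\le2$. Therefore $\|(Hc)[i]\|\ge\mu_0-2$ for $i\in U$. The bound on row sums now gives $t>4N$.

Choose a unit vector $h$ with $\sum_iw_i\langle h,c[i]\rangle\ge t-1$. Then

$$\sum_iw_i\big(t-\langle h,c[i]\rangle\big)\le1,$$

and every term is nonnegative. For $i\in\mathcal E\cup S_0$, we have $w_i\ge1/(4N)$, so $t-\langle h,c[i]\rangle\le4N<t$. In particular $c[i]\ne0$, so $i\in U$. Also,

$$\|c[i]-th\|^2\le2t\big(t-\langle h,c[i]\rangle\big)\le8N^4.$$

Taking $v=th$ proves the claim. Below, $\bar c_l$ denotes the average of $c[i]$ over $i\in S_l$.

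(a) Take $n=0$ and $\mathcal E=\{a\}$, and let $F_{ai}=-\beta/N$ for $i\in S_0$. Put $u=N^{-1/2}\mathbf 1_{S_0}$ and $z=\beta\mathbf 1_{\{a\}}+\mathbf 1_{\{K+1\}}$, where $\mathbf 1$ denotes an indicator vector. In spectral norm,

$$A_0'A_0-I=N^{-1/2}(uz'+zu')+O(1/N).$$

Since $u\perp z$, it follows that $\sqrt{K+1}\,\delta\to\sqrt{1+\beta^2}<\theta$. Moreover,

$$(Hc)[a]=(1+\beta^2/N)\,c[a]-\beta\bar c_0.$$

By (7), this vector has norm at most $(1-\beta)N^3+7N^2$. Hence $\mu(A,T)\le(1-\beta)N^3+9N^2$.

(b) Take a graph on the vertices $1,\dots,n$, with $n$ large, nonempty edge set $\mathcal E$ and chromatic number $\chi$. Fix an integer $p\ge\max\{4,2/\sigma\}$, and let $N=n^p$.

For an edge $a=\{k,l\}$ with $k<l$, let row $a$ of $F$ equal $1/N$ on $S_k$, equal $-1/N$ on $S_0\cup S_l$, and vanish elsewhere. Then $\|F\|\le\sqrt{3q/N}$ and $\|w\|\le N^{-1/2}$, so $\|A_0-I\|\le4\sqrt{q/N}$. Since $N\le K\le(n+2)N$,

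$$\delta\le12\sqrt{q/N}\le12n^{3/2}K^{-1/2}\le K^{-1/2+\sigma}.$$

The entries of $FF'$ are at most $3/N$ in absolute value. Thus, whenever $\|c\|_{2,\infty}\le t$,

$$\begin{aligned}
\big\|(Hc)[a]-(c[a]-\bar c_0+\bar c_k-\bar c_l)\big\|&\le3qt/N&&(a=\{k,l\}\in\mathcal E),\\
\big\|(Hc)[i]-c[i]\big\|&\le qt/N&&(i\notin\mathcal E).
\end{aligned} \tag{8}$$

We show that

$$\frac{N^3}{12\sqrt d\,\chi^{1/d}}\le\mu(A,T)\le\frac{5\sqrt d\,N^3}{\chi^{1/d}}. \tag{9}$$

For the lower bound, consider the cube $[1/(2\sqrt d),1/\sqrt d]^d$. Its points have norms in $[1/2,1]$. It contains $\lceil\chi^{1/d}\rceil^d\ge\chi$ grid points at mutual distance at least $\chi^{-1/d}/(4\sqrt d)$.

Properly color the graph with these points. Let $c[i]$ be the color of vertex $l$ for $i\in S_l$, $l\ge1$, and let $c[i]=\iota$ on $\mathcal E\cup S_0$. Since $q/N\le n^{-2}$ and $\chi^{-1/d}\ge1/n$, (8) shows that every block of $Hc$ has norm at least $\chi^{-1/d}/(8\sqrt d)$. Also $\|W_{K+1}'c\|=1-N^{-3}$. Lemma 1(b) with $U=T$ gives the lower bound.

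For the upper bound, it suffices to consider failures with $\mu_0>22N$. Take $c$ from the claim. Divide $[-N^3,N^3]^d$ into $L^d$ equal cubes, where

$$L=\lceil\chi^{1/d}\rceil-1\ge\chi^{1/d}/2.$$

Color each vertex $l$ by a cube containing $\bar c_l$. Because $L^d<\chi$, some edge $\{k,l\}$ has both ends in one cube. For this edge,

$$\|\bar c_k-\bar c_l\|\le4\sqrt d\,N^3\chi^{-1/d}.$$

Now (7) and (8) give

$$\mu_0\le2+(6+3q)N^2+4\sqrt d\,N^3\chi^{-1/d}\le5\sqrt d\,N^3\chi^{-1/d}.$$

This proves (9).

The matrix $A$ is rational and can be built in polynomial time, and $K\le n^{p+2}$. Put $\tau=1/(3d(p+2))$. By (9), a certificate with ratio $K^\tau$ determines $\chi$ within a factor

$$(60dK^\tau)^d\le(60d)^dn^{1/3}\le n^{1/2}.$$

Zuckerman [13] proved that approximating the chromatic number within $n^{1-\zeta}$ is NP-hard for every $\zeta>0$. Hence P = NP. ∎

**Remark 3.** By part (a), the constant 1 in the hypothesis $\sqrt{K+1}\,\delta<1$ of Theorem 1(b) is best possible, even among instances with $\rho<1$.

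For ordinary OMP, the exponent $1/2$ in that hypothesis is also a computational boundary. When $\delta<1/\sqrt{K+1}$, Theorem 1 gives a certificate with ratio $1+o(1)$. When $\delta\le K^{-1/2+\sigma}$, even a ratio $K^\tau$ is impossible unless P = NP. This is so although Tropp's condition $\rho<1$ holds and is easy to check.

## III. Proof of Theorem 1

### A. Main Analysis

We use the following fact from [4, Lemma 3]. For disjoint sets $\Lambda,S$ with $|\Lambda|+|S|\le K+1$,

$$\|A[S]'\mathcal P_\Lambda^\perp A[S]-I\|\le\delta. \tag{10}$$

To prove (3), let $G$ be the Gram matrix of $A[T\cup\{j\}]$, with block $j$ last, and let $h$ be a unit vector. The $T$-part of $(G-I)(-W_jh,h)$ is $W_jh$. Hence $\|W_jh\|^2\le\delta^2(\|W_jh\|^2+1)$, which is (3).

We now prove part (a). As in [1] and [5], we split the noise into $\mathcal P_Te$ and $\mathcal P_T^\perp e$. Suppose that the selected set $\Lambda$ is a proper subset of $T$, and put

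$$U=T\setminus\Lambda,\quad k=|U|,\quad c=A[T]'r,\quad t=\|c\|_{2,\infty},\quad \mu_0=\min_{i\in T}\|x[i]\|.$$

The vector $c$ vanishes on $\Lambda$. Since $\mathcal P_T^\perp r=\mathcal P_T^\perp e$, for $j\notin T$ we have

$$A[j]'r=W_j'c+A[j]'\mathcal P_T^\perp e. \tag{11}$$

Also $\mathcal P_Tr=\mathcal P_\Lambda^\perp A[U]x[U]+(\mathcal P_T-\mathcal P_\Lambda)e$. By (10),

$$\|r\|\ge\|\mathcal P_Tr\|\ge\sqrt{(1-\delta)k}\,\mu_0-\|\mathcal P_Te\|. \tag{12}$$

Assume that $(1-\delta)\mu_0>(1+\delta)\Phi(\rho)$. Then (12) gives $\|r\|>1$, so BOMP does not stop. It also gives

$$t\ge\frac{\|c\|}{\sqrt k}\ge\sqrt{\frac{1-\delta}{k}}\,\|\mathcal P_Tr\|\ge(1-\delta)\mu_0-\frac{\|\mathcal P_Te\|}{\sqrt k}.$$

By (3), $\|W_j'c\|\le\rho_kt$, where $\rho_k=\min\{\rho,\kappa\sqrt k\}$. If some $j\notin T$ can be selected, then (11) implies

$$(1-\rho_k)t\le\sqrt{1+\delta}\,\|\mathcal P_T^\perp e\|.$$

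Combining the last two displays and applying the Cauchy–Schwarz inequality, we obtain

$$(1-\delta)^2\mu_0^2\le\frac1k+\frac{1+\delta}{(1-\rho_k)^2}. \tag{13}$$

We bound the right-hand side in two cases.

- If $\kappa\sqrt k\le2/5$, it is at most $1+\frac{25}9(1+\delta)\le4(1+\delta)$.
- Otherwise, using $\Phi(\rho)\ge2$ and $\delta<1/2$,
$$\frac1k\le\frac{25}{16}\kappa^2\Phi(\rho)^2\le\frac{25}{12}\delta^2\Phi(\rho)^2\le(\delta+\delta^2)\Phi(\rho)^2,$$
while the second term of (13) is at most $(1+\delta)\Phi(\rho)^2$.

In both cases the right-hand side of (13) is at most $(1+\delta)^2\Phi(\rho)^2$, contrary to our assumption. So BOMP selects a new index of $T$. By induction it reaches $\Lambda=T$, where $\|r\|=\|\mathcal P_T^\perp e\|\le1$ and it stops. This proves part (a).

For part (b), (3) gives $\gamma:=1-\rho>0$. We may assume $K>8^6$, since the bound is otherwise trivial. In view of Lemma 1(a), it remains to prove

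$$\mu(A,T)\ge\frac{1-8K^{-1/6}}{\gamma}. \tag{14}$$

### B. Proof of inequality (14)

Choose $j$ and a unit vector $h$ with $\|W_jh\|_{2,1}=\rho$. Choose $u\in\mathbb R^{Kd}$ with unit blocks such that $\langle u[i],W_j[i]h\rangle=\|W_j[i]h\|$ for every $i$.

We would like to apply Lemma 1(b) with $c=u$, but some blocks of $Hu$ may be short. We first show that $Hu$ is close to $u$ when $\gamma$ is small, and then remove the remaining short blocks.

Put $G_T=A[T]'A[T]$, $E=H-I$ and $s=\|Eu\|$. Since $\delta<1/2$, we have $\|H\|\le2$ and $\|E\|\le2\delta$. Applying the RIP to the vector $(u,0)$ gives

$$\|(G_T-I)u\|^2+\|A[j]'A[T]u\|^2\le\delta^2K<1.$$

In particular $\|(G_T-I)u\|<1$. Since $A[j]'A[T]=W_j'G_T$,

$$\|A[j]'A[T]u\|\ge\|W_j'u\|-\kappa\ge\rho-2\delta.$$

The inequality $1-z^2\le2(1-z)$ now yields $\|(G_T-I)u\|^2\le2(\gamma+2\delta)$. As $Eu=-H(G_T-I)u$, we conclude that

$$s^2\le8(\gamma+2\delta). \tag{15}$$

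For $U\subseteq T$, let $u_U$ agree with $u$ on $U$ and vanish elsewhere. Put $\nu=5K^{-1/6}$. Start with $U=T$. As long as some $i\in U$ satisfies

$$\langle u[i],(Eu_U)[i]\rangle<-\nu,$$

remove one such index. Let $D$ be the set of removed indices, and let $U=T\setminus D$ be the final set.

Each removal increases $u_U'Eu_U$ by at least $2\nu-2\delta$. The total increase equals

$$-2u_D'Eu+u_D'Eu_D\le2s\sqrt{|D|}+2\delta|D|.$$

Therefore

$$\sqrt{|D|}\le\frac{s}{\nu-2\delta}\le\frac{sK^{1/6}}3. \tag{16}$$

There are again two cases.

- If $\gamma\le K^{-1/3}$, then (15) gives $s\le\nu$, so nothing is removed.
- If $\gamma>K^{-1/3}$, then (15) gives $s\le5\sqrt\gamma$. By (16), $\sqrt{|D|}\le2\sqrt\gamma\,K^{1/6}$.

In both cases $|D|\le4K^{1/3}<K$, so $U$ is nonempty. Since $\kappa<K^{-1/2}$, both cases also give $\kappa\sqrt{|D|}\le2\gamma K^{-1/6}$.

By the termination rule, $\|(Hu_U)[i]\|\ge1-\nu$ for all $i\in U$. Moreover,

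$$1>\rho\ge\|W_j'u_U\|\ge\rho-\kappa\sqrt{|D|}.$$

Lemma 1(b) with $c=u_U$ gives

$$\mu(A,T)\ge\frac{\sqrt{1-\delta}\,(1-5K^{-1/6})}{\gamma\,(1+2K^{-1/6})}\ge\frac{1-8K^{-1/6}}\gamma.$$

This proves (14) and the theorem. ∎

## IV. Conclusion

Under $\delta^B_{K+1}<1/\sqrt{K+1}$, the noise threshold of BOMP on a given support is $(1+o(1))\Phi(\rho)$ as $K\to\infty$. Assuming P ≠ NP, we have also found how much of this improvement over (2) is available in polynomial time.

For fixed $\theta\in(1/2,1)$, $\delta^B_{K+1}\le\theta/\sqrt{K+1}$ and large $K$, essentially all of it is available when $d=O(\log K)$. For unrestricted $d$, the optimal ratio is $R(\theta)$. Once the RIP bound is relaxed by a factor $K^\sigma$, no constant ratio is possible for any fixed $d$.

These hardness results concern worst-case matrices. They do not rule out better certificates for random or structured ones.

## V. Proof of Proposition 1

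If $(\lambda_i)$ is feasible and $\|c\|_{2,\infty}\le1$, then $\|W'c\|^2\le\sum_i\lambda_i$. Hence $\varrho(W)\le\bar\varrho(W)$.

The choice $\lambda_i=\|W\|^2$ is feasible. By the Cauchy–Schwarz inequality, so is $\lambda_i=\|W[i]\|\sum_l\|W[l]\|$. These two choices give the last inequality of the proposition.

For the first inequality, assume $W\ne0$. The program is strictly feasible, so by duality

$$\bar\varrho(W)^2=\max\{\operatorname{tr}(WW'X):\ X\succeq0,\ \operatorname{tr}X[i,i]=1\text{ for all }i\}.$$

Write an optimal $X$ as $VV'$, so that each row block satisfies $\|V[i]\|_F=1$. With $Y=W'V/\|W'V\|_F$,

$$\bar\varrho(W)=\|W'V\|_F=\sum_i\langle W[i]Y,V[i]\rangle\le\sum_i\|W[i]Y\|_F.$$

Let $g$ be a standard Gaussian vector. For nonnegative weights $p_l$ with sum 1, concavity gives $(\sum_lp_lg_l^2)^{1/2}\ge\sum_lp_l|g_l|$. By the singular value decomposition, it follows that $\mathbb E\|Zg\|\ge\alpha\|Z\|_F$ for every matrix $Z$. Since $\mathbb E\|Yg\|\le1$,

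$$\alpha\,\bar\varrho(W)\le\mathbb E\|WYg\|_{2,1}\le\varrho(W)\,\mathbb E\|Yg\|\le\varrho(W).\qquad∎$$

## VI. Proof of Lemma 1

Fix a nonempty $U\subseteq T$, the blocks $x[U]$ and the noise $e$. We first show that the blocks in $\Lambda=T\setminus U=\{i_1,\dots,i_p\}$ can be made arbitrarily large in such a way that BOMP selects them first.

Put $x[i_l]=L^{p+1-l}\iota$ with $L$ large. After $i_1,\dots,i_{l-1}$ have been selected, the residual is

$$L^{p+1-l}\,\mathcal P^\perp_{\{i_1,\dots,i_{l-1}\}}A[i_l]\iota+O(L^{p-l}).$$

Its norm exceeds 1. By (10), the score $\|A[i_l]'r\|$ is at least $(1-\delta-o(1))L^{p+1-l}$, while every other score is at most $(\delta+o(1))L^{p+1-l}$. Since $\delta<1/2$, BOMP selects $i_l$. It therefore reaches the residual

$$r=\mathcal P_\Lambda^\perp\big(A[U]x[U]+e\big).$$

(a) Take $U=\{i\}$ and $\|x[i]\|=2/\sqrt{1+\delta}$. The vector $z=\mathcal P_\Lambda^\perp A[i]x[i]$ has norm at most 2. With $e=-z/2$, the residual is $z/2$, so BOMP stops without selecting $i$.

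(b) We may assume that $(Hc)[i]\ne0$ for all $i\in U$. Choose a unit vector $h$ with $h'W_j'c=\|W_j'c\|$, and put

$$t=\frac{\sqrt{1-\delta}}{1-\|W_j'c\|},\qquad x[U]=t\,(Hc)[U],\qquad e=\frac{\mathcal P_T^\perp A[j]h}{\|\mathcal P_T^\perp A[j]h\|}.$$

The vector $tA[T]Hc$ is orthogonal to the range of $A[\Lambda]$, because $c$ vanishes on $\Lambda$. It differs from $A[U]x[U]$ by an element of that range. Hence

$$r=tA[T]Hc+e.$$

It follows that $A[T]'r=tc$, so every score on $T$ is at most $t$. On the other hand, (10) gives

$$\|A[j]'r\|\ge t\|W_j'c\|+\|\mathcal P_T^\perp A[j]h\|\ge t\|W_j'c\|+\sqrt{1-\delta}=t.$$

So BOMP either stops or can select an index outside $T$. For large $L$, the smallest nonzero block of $x$ has norm $t\min_{i\in U}\|(Hc)[i]\|$, which is the stated bound. ∎

## References

[1] H. Li and J. Wen, "A new analysis for support recovery with block orthogonal matching pursuit," arXiv:1811.02152, 2018.

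[2] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai, and X. Tang, "Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit," *Appl. Comput. Harmon. Anal.*, vol. 47, 2019; arXiv:1605.02894.

[5] C. Liu, Y. Fang, and J. Liu, "Some new results about sufficient conditions for exact support recovery of sparse signals via orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[6] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[7] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

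[8] J. Fang and H. Li, "Recovery of block-sparse representations from noisy observations via orthogonal matching pursuit," arXiv:1109.5430, 2011.

[9] A. C. Lozano, G. Świrszcz, and N. Abe, "Grouped orthogonal matching pursuit for variable selection and prediction," in *Adv. Neural Inf. Process. Syst.*, 2009.

[10] F. R. Bach, "Consistency of the group Lasso and multiple kernel learning," *J. Mach. Learn. Res.*, vol. 9, 2008.

[11] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[12] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory Comput.*, vol. 13, 2017.

[13] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory Comput.*, vol. 3, 2007.

[14] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
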